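\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\polya}{P\'{o}lya}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Time Complexity Bounds\\ for Optional \polya{} Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact inference for the Optional \polya{} Tree (OPT) is carried out by a recursion over subregions of the sample space. Jiang, Mu, Yang, Du, Lu and Wong bounded its running time under three models for how the samples divide, by solving a different recurrence for each model. In this paper we obtain all three bounds from one short induction, without solving any recurrence. Each model then needs a one-line check. The proof gives the same explicit constant for all three models and all dimensions $p\geq2$, and it removes a factor $p$ from the first bound. We also settle the case $p=1$.
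\end{abstract}

\section{Introduction}

Recursive partitioning is a common way to build flexible priors for density estimation. Examples include the \polya{} tree~\citep{Ferguson1974}, its version with early stopping~\citep{Hutter2004}, and the Optional \polya{} Tree (OPT) of~\citet{WongMa2010}, in which the direction of each cut is also random. OPT has since been used for two-sample comparison~\citep{MaWong2011}, and its posterior convergence rates have been studied~\citep{Castillo2022}. Its flexibility has a computational price, because the exact posterior requires trying every direction in every region.

This price was quantified by~\citet[Theorem 4.1]{Jiang2013} for three cases: 1) proportional splits, treated by using monotonicity of the cost to merge the two branches, unrolling the recurrence and summing a geometric series; 2) uniformly random splits, treated by differentiating an integral equation, integrating by parts and solving a differential equation; and 3) splits that remove a fixed number of samples, treated by a second unrolling. For fixed dimension, the first case also falls under general theorems on divide-and-conquer recurrences~\citep{AkraBazzi1998,Leighton1996,Yap2011,Offner2025}, and recurrences of the second kind are treated by~\citet{Roura2001} and~\citet{BazziMitter2003}. These theorems concern subproblems whose sizes scale with the original, so they do not include the third case.

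In this paper we show that the three cases have a common proof. A function that is at least linear, and whose expected total does not increase when a region is replaced by all of its subregions, bounds the running time up to a fixed constant. It then remains to exhibit one such function for each case. The argument uses no series, no differentiation, no monotonicity of the cost and no general theorem on recurrences.

Our proof is an instance of the substitution method, with the textbook device of subtracting a lower-order term from the induction hypothesis~\citep[Section 4.3]{Cormen2009}. The closest earlier argument is the inductive proof of the Akra--Bazzi theorem by~\citet{Leighton1996}. For powers, our condition is the inequality form of the characteristic equation in~\citet{AkraBazzi1998}, \citet{BazziMitter2003} and~\citet{JansonNeininger2008}. What we add is a single lower-order term that works however the samples are divided.

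Section~\ref{sec:model} recalls the OPT recursion and its cost model. Section~\ref{sec:opt} contains the proof. Section~\ref{sec:further} treats dimension one and the limited-lookahead algorithm, and is not needed for the main theorem.

\section{Optional \polya{} Tree and the cost of its inference}
\label{sec:model}

Let the sample space be a bounded hyperrectangle in $\mathbb{R}^p$, with Lebesgue measure $\mu$. For $j=1,\ldots,p$, bisecting a region $A$ along coordinate $j$ gives two subregions $A^j_1$ and $A^j_2$. If $A$ holds $n$ samples and $A^j_i$ holds $n^j_i$ of them, then $n^j_1+n^j_2=n$ for every $j$. The OPT posterior is determined by the marginal likelihoods $\Phi(A)$, which satisfy
\begin{equation}
\label{eq:phi}
\Phi(A)=\rho\,\mu(A)^{-n}+(1-\rho)\sum_{j=1}^p\lambda_j\,
\frac{B(n^j_1+\alpha,\,n^j_2+\alpha)}{B(\alpha,\alpha)}\,\Phi(A^j_1)\Phi(A^j_2),
\end{equation}
where $B$ is the beta function and $\rho,\lambda_j,\alpha$ are parameters of the prior~\citep[Section 3]{WongMa2010}. We have written the symmetric form for brevity; only the pattern of recursive calls matters below.

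We call a region \emph{split} if the algorithm applies~(\ref{eq:phi}) to it, and \emph{terminal} otherwise. Regions with fewer than two samples are terminal, since $\Phi$ has a closed form there~\citep[Example 4]{WongMa2010}. As in~\citet{Jiang2013}, we allow the counts to be real numbers and consider three models for the counts in a split region:
\begin{enumerate}
\item $(n^j_1,n^j_2)=(tn,(1-t)n)$ for a fixed $t\in[1/2,1)$.
\item $(n^j_1,n^j_2)=(Tn,(1-T)n)$ with $T$ uniform on $(0,1)$, drawn afresh in each call. Dependence among the $p$ directions within a call is allowed.
\item $(n^j_1,n^j_2)=(c,n-c)$ for a fixed $c>0$. Here regions with $n\leq c$ are also terminal, and their cost is treated as a constant, as in~\citet{Jiang2013}.
\end{enumerate}

Apart from its $2p$ recursive calls, a split region takes $\Theta(pn)$ operations to count the samples and evaluate~(\ref{eq:phi}). We charge it $Cpn$, where the constant $C$ is large enough to cover also the bounded cost of each of its terminal subregions. Terminal regions are then free. Let $f(n)$ be the expected total charge for a region with $n$ samples, and let $f_k(n)$ be the part incurred in the first $k$ levels of the recursion. Thus $f_0=0$, $f_k(n)=0$ for a terminal region, and
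\begin{equation}
\label{eq:cost}
f_{k+1}(n)=Cpn+\E\sum_{j=1}^p\{f_k(n^j_1)+f_k(n^j_2)\}
\end{equation}
for a split region. By monotone convergence $f=\lim_k f_k$, and the limit of~(\ref{eq:cost}) is the recurrence~(4.1) of~\citet{Jiang2013}. The expectation is needed only in case 2.

\section{Time complexity analysis for OPT}
\label{sec:opt}

The following lemma allows us to ignore both the term $Cpn$ and the stopping rule when checking a proposed bound.

\begin{lemma}
\label{lem:main}
Let $p\geq2$, and let $g:[0,\infty)\to[0,\infty)$ be measurable with $g(x)\geq x$ for $x\geq1$. Suppose that every split region satisfies
\begin{equation}
\label{eq:test}
\E\sum_{j=1}^p\{g(n^j_1)+g(n^j_2)\}\leq g(n).
\end{equation}
Then $f\leq 8Cg$.
\end{lemma}

\begin{proof}
Put $b(x)=x+1$ for $x\geq1$ and $b(x)=0$ for $x<1$. Then $u=2g-b$ is nonnegative. If $x+y=n\geq2$, then $b(x)+b(y)\geq n$, because either both parts are at least $1$, or one of them exceeds $n-1\geq1$. Hence, for a split region,
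$$
\E\sum_{j=1}^p\{u(n^j_1)+u(n^j_2)\}\leq 2g(n)-pn=u(n)+(n+1)-pn\leq u(n)-\frac{pn}{4},
$$
where the last step uses $n+1\leq 3n/2\leq 3pn/4$.

We now show $f_k\leq4Cu$ by induction on $k$. For $k=0$, and for terminal regions, this holds because $u\geq0$. For a split region, (\ref{eq:cost}) gives
$$
f_{k+1}(n)\leq Cpn+4C\{u(n)-pn/4\}=4Cu(n).
$$
Letting $k\to\infty$, we get $f\leq4Cu\leq8Cg$.
\end{proof}

\begin{theorem}
\label{thm:main}
In every dimension $p\geq2$, the cost of the exact OPT algorithm on $n$ samples satisfies
$$
f(n)\leq
\begin{cases}
8C\,n^{\log_{1/t}2p}&\text{in case 1,}\\
8C\,n^{2p-1}&\text{in case 2,}\\
8C\,np^{n/c}&\text{in case 3.}
\end{cases}
$$
In particular, the bounds $O(pn^{\log_{1/t}2p})$, $O(n^{2p-1})$ and $O(np^{n/c})$ of~\citet[Theorem 4.1]{Jiang2013} hold.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each function $g$ below has $g(x)\geq x$ for $x\geq1$, so by Lemma~\ref{lem:main} it suffices to check~(\ref{eq:test}).

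For case 1, take $g(x)=x^a$ with $a=\log_{1/t}2p\geq1$. Then
$$
p\{(tn)^a+((1-t)n)^a\}\leq 2p\,t^an^a=n^a.
$$

For case 2, take $g(x)=x^{2p-1}$. Since $T$ and $1-T$ are both uniform,
$$
p\,\E\{g(Tn)+g((1-T)n)\}=2p\,n^{2p-1}\int_0^1s^{2p-1}\,ds=n^{2p-1}.
$$

For case 3, take $g(x)=xp^{\lceil x/c\rceil-1}\leq xp^{x/c}$. A split region has $m=\lceil n/c\rceil\geq2$, so
\[
p\{g(c)+g(n-c)\}=cp+(n-c)p^{m-1}\leq np^{m-1}=g(n).\qedhere
\]
\end{proof}

\section{Dimension one and LL-OPT}
\label{sec:further}

\subsection{Dimension one}

The restriction $p\geq2$ is not written in the theorem of~\citet{Jiang2013}, although their solution for case 2 divides by $1-p$. It is necessary, except in case 1 with $t>1/2$.

\begin{proposition}
\label{prop:one}
Let $p=1$. In case 1 with $t>1/2$, the bound $f(n)=O(n^{\log_{1/t}2})$ remains true. In case 1 with $t=1/2$, and in cases 2 and 3, the stated bounds reduce to $O(n)$ and are false, since $f(n)=\Omega(n\log n)$.
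\end{proposition}

\begin{proof}
When $p=1$, the regions at one level are disjoint and are charged at most $Cn$ in total. In case 1 a region at level $k$ has at most $t^kn$ samples, so there are $O(\log n)$ levels. Thus $f(n)=O(n\log n)$, which suffices because $\log_{1/t}2>1$ for $t>1/2$.

For the lower bound, let $r=2$ in cases 1 and 2 and $r=\max(2,c)$ in case 3. A run that never ends has infinite charge. A finite run is charged at least $Cn\log_2(n/r)$, by induction on its depth. Indeed, this quantity is nonpositive for a terminal region, and for $x+y=n$ the convexity of $x\log x$ gives
$$
n+x\log_2(x/r)+y\log_2(y/r)\geq n\log_2(n/r).
$$
Each split takes $\Theta(n)$ operations, so the actual running time obeys the same lower bound up to a constant.
\end{proof}

\subsection{LL-OPT}

The Limited-Lookahead Optional \polya{} Tree (LL-OPT) algorithm of~\citet{Jiang2013} grows a single partition tree. At each node it runs~(\ref{eq:phi}) for $h\geq1$ levels, uses the uniform likelihood at the last level, and then decides whether and where to cut. The proof of their Theorem 4.4 takes the resulting tree to have $O(n)$ nodes. We keep the number of nodes explicit, and again subtract a lower-order term.

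\begin{theorem}
\label{thm:ll}
Let $p\geq2$. If LL-OPT builds a tree with $M$ nodes from $n$ samples, its running time is $O\{M(n+2^h)p^h\}$. For $M=O(n)$ this implies the bound $O\{n(n+2^hp)p^h\}$ of~\citet[Theorem 4.4]{Jiang2013}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ll}]
Charge $Cp(x+1)$ for splitting a region with $x$ samples, so that the lookahead may split even empty regions. We claim that a lookahead of depth $h$ from such a region costs at most
$$
v_h(x)=2Cx(p^h-1)+C\{(2p)^h-1\}.
$$
For $h=0$ nothing is charged. The $2p$ subregions have counts summing to $px$, so by induction a lookahead of depth $h+1$ costs at most
\begin{align*}
&Cp(x+1)+2Cpx(p^h-1)+2Cp\{(2p)^h-1\}\\
&\qquad=Cx(2p^{h+1}-p)+C\{(2p)^{h+1}-p\}\leq v_{h+1}(x).
\end{align*}
Each of the $M$ nodes needs at most one lookahead, with $x\leq n$, and $O(p)$ further operations to make its decision.
\end{proof}

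The condition $M=O(n)$ holds, for example, if empty regions are never cut and a fixed volume threshold bounds the depth of the tree, because at most $n$ regions are then cut at each level.

\section{Discussion}

The orders of growth in Theorem~\ref{thm:main} do not depend on stopping at two samples. Stopping earlier is covered by Lemma~\ref{lem:main} as it stands. If splitting continues down to a count $s\in(0,2)$, we multiply all counts, and $c$, by $2/s$ and replace $C$ by $Cs/2$. A bound with exponent $a$ in case 1 or 2 is then multiplied by $(2/s)^{a-1}$, which does not depend on $n$, and the bound in case 3 is unchanged.

Other choices of $g$ give further bounds at no extra cost. In case 1, let $q>1$ solve $p\{t^q+(1-t)^q\}=1$. Then $g(x)=x^q$ satisfies~(\ref{eq:test}) with equality, so $f(n)\leq8Cn^q$. This is the exponent of~\citet{AkraBazzi1998}, with a constant that is uniform in $t$ and in $p\geq2$. Likewise, if $T$ in case 2 has an arbitrary distribution on $(0,1)$, then $f(n)\leq8Cn^a$ for every $a\geq1$ such that $p\,\E\{T^a+(1-T)^a\}\leq1$.

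\end{document}
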